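\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{assumption}[defi]{Assumption}
\newcommand{\argmin}{\mathop{\rm arg~min}\limits}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cM}{\mathcal{M}}
\begin{document}
\title{A Dantzig selector for diffusion processes with arbitrarily many covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a diffusion process whose log-volatility is a sparse linear combination of $p$ covariate processes, sampled $n$ times on a fixed interval. Under the regularity and compatibility conditions of Fujimori and Nishiyama (2017), we construct an estimator of Dantzig type which is $\sqrt n$-consistent in every $l_q$-norm, however fast $p$ grows. The original selector can be inconsistent under such conditions for every value of its tuning parameter. For $1/2$-H\"older covariates we also determine the minimax $l_1$ rate as a function of $n$, $p$, the sparsity and the compatibility factor. It has three regimes, and in the last one it no longer depends on $p$.
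\end{abstract}

\section{Introduction}
Our aim is to find out how much the number of covariates costs when a sparse parameter in a diffusion coefficient is estimated. We work with the model of Fujimori and Nishiyama (2017),
\begin{equation}\label{model}
X_t=X_0+\int_0^t b_u\,du+\int_0^t\exp(\theta_0^TZ_u)\,dW_u,\qquad t\in[0,1].
\end{equation}
Here $W$ is a Brownian motion, $b$ is an unknown drift such as $b_t=b(X_t)$, and $Z$ is a continuous $p$ dimensional covariate process. Both $X$ and $Z$ are recorded at the times $t_k=k/n$. The vector $\theta_0$ has $S$ non-zero components, and $p\geq n$.

The Dantzig selector was introduced for linear regression by Cand\`es and Tao (2007). Its usual analysis, as in Bickel {\it et al}.\ (2009), bounds the $l_1$ error by a multiple of $(S/\kappa^2)\sqrt{\log p/n}$, where $\kappa$ is the compatibility factor of the design. For (\ref{model}), Fujimori and Nishiyama (2017) applied it to the quasi-score of Genon-Catalot and Jacod (1993). With $S$ fixed, they obtained an $l_1$ error of order $(S/\kappa^2)n^{-1/2+\alpha}$ provided that $\log p=O(n^\zeta)$ and $0<\zeta<2\alpha<1$. Variable selection and two step estimation for stochastic processes were developed later by Fujimori (2019) and Fujimori and Tsukuda (2024). The two step approach reaches the rate $n^{-1/2}$ once the support has been found, so it needs a consistent first step and non-zero coefficients larger than the error of that step.

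These arguments do not use the continuity of the covariates in time to reduce the dimension. We show that doing so changes the rates. Let $B$ be an upper bound for $S/\kappa^2$.
\begin{itemize}
\item Under the conditions of Fujimori and Nishiyama (2017), with their restriction on $p$ removed, an estimator built from convex programs has $l_q$ error $O_P(n^{-1/2})$ for all $q\in[1,\infty]$. It needs neither tuning nor a lower bound on the non-zero coefficients.
\item For $1/2$-H\"older covariates, the minimax $l_1$ rate is
\begin{equation}\label{rate}
\sqrt{\frac{BD}{n}},\qquad D:=\min\left\{S\log p,\ \sqrt{B\log p},\ B\right\}.
\end{equation}
A convex program attains it whenever $B\leq S^2\log p$.
\item The estimator has to be changed. There are examples with $S=1$ and $\kappa^2\geq1/6$ in which the original selector has $l_1$ error at least of order $\min\{1,\sqrt{\log p/n}\}$, however it is tuned.
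\end{itemize}
The dependence on $B$ matters because persistent covariates tend to have small $\kappa$; see Mei and Shi (2024) and Lemma \ref{range} below.

The closest earlier result on removing $\log p$ is due to van de Geer and Lederer (2013). They treat the LASSO with a fixed design whose absolute convex hull has $\delta$-entropy $O(\delta^{-2\beta})$ with $\beta<1$. Our bound $B/\sqrt n$ is formally the case $\beta=1$ of theirs. That case, which corresponds to paths of Brownian regularity, is excluded by their theory. Moreover, our design may depend on the noise, and we impose no entropy or smoothness condition on the inactive covariates.

Several of our tools are borrowed. Multiscale constraints combined with an interpolation inequality go back to Nemirovski (1985); see Grasmair {\it et al}.\ (2018). Splitting the noise into a projection and a part weakly correlated with the covariates is an idea of Dalalyan {\it et al}.\ (2017). We also use the logarithmic transformation of Harvey (1976), centering by past values in the spirit of So and Shin (1999), and the selection rule of Lepski (1990).

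Section 2 contains the assumptions and the estimators, Section 3 the results, and Section 4 their proofs.

We write $\|\cdot\|_q$ for the $l_q$-norm, $\|u\|_0$ for the number of non-zero components of $u$, and $\|\cdot\|_{L^r}$ for the $L^r(P)$-norm. For $x,y\in\mathbb R^n$ we put
\[\langle x,y\rangle_n:=\frac1n\sum_{k=1}^nx_ky_k,\qquad |x|_n:=\langle x,x\rangle_n^{1/2}.\]
The $i$-th column of a matrix $A$ is $A^i$.

\section{Preliminaries}
Let $W$ be a standard Brownian motion with respect to a filtration $\{\mathcal F_t\}$. Let $Z$ be continuous and adapted, and let $b$ be progressively measurable. Put $T_0:=\{i:\theta_{0i}\neq0\}$, $S:=|T_0|\geq1$ and $L:=\log p$, and suppose that $p\geq n\geq8$. Smaller dimensions are covered by adding covariates equal to zero. All these objects may depend on $n$.

\begin{assumption}\label{regularity}
There are constants $C\geq1$ and $r\geq18$, not depending on $n$, such that for all $t,t'\in[0,1]$:
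\begin{description}
\item[$(i)$] $\|b_t\|_{L^r}\leq C$;
\item[$(ii)$] $\|\theta_0\|_1\leq C$, and $|Z_t^i|\leq C$ for all $i$;
\item[$(iii)$] $\|Z^i_t-Z^i_{t'}\|_{L^r}\leq C|t-t'|^{1/2}$ for all $i\in T_0$.
\end{description}
\end{assumption}

In the setting of Fujimori and Nishiyama (2017), where $\theta_0$ and the sequence $Z^1,Z^2,\ldots$ are fixed, their Assumption 2.1 implies ours for every $r$. Indeed, $(i)$ follows from their Lipschitz condition on the drift and their moment bounds on $X$. They bound the oscillation of $Z^i$ over the cells of every sufficiently fine equidistant grid. A grid with mesh between $|t-t'|$ and $2|t-t'|$ gives $(iii)$ for small $|t-t'|$, and boundedness gives the rest. When the active covariates change with $n$, note that $(iii)$ concerns all time lags, not only $1/n$.

From now on, $K$ denotes a constant which depends only on $C$ and $r$ and may vary from line to line.

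We first turn (\ref{model}) into an approximate linear model. Let $\mu:=E[\log\|G\|_2]$, where $G$ is standard normal in $\mathbb R^4$, and define
\[Y_k:=\frac12\log\Big(n\sum_{j=k}^{k+3}|X_{t_j}-X_{t_{j-1}}|^2\Big)-\mu,\qquad 1\leq k\leq n-3.\]
Set $Y_k:=0$ if the sum vanishes or if $n-3<k\leq n$. Let $\bZ$ be the $n\times p$ matrix with rows $Z_{t_{k-1}}^T$, and put $\varepsilon:=Y-\bZ\theta_0$.

For $1\leq m\leq n$, divide $\{1,\ldots,n\}$ into the blocks
\[I_{m,l}:=\{k:(l-1)n/m<k\leq ln/m\},\qquad l=1,\ldots,m.\]
The projection $\Pi_m$ replaces each component of a vector in $\mathbb R^n$ by the mean over its own block. The map $\Lambda_m$ replaces it by the mean over the preceding block, and by $0$ on the first block. Block sizes differ by at most a factor $2$, and $\Lambda_my$ is constant on blocks, so
\begin{equation}\label{lambda}
|\Lambda_my|_n\leq\sqrt2\,|\Pi_my|_n,\qquad |y-\Pi_my|_n\leq|y-\Lambda_my|_n.
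\end{equation}
Put $A_m:=\bZ-\Lambda_m\bZ$. Its $k$-th row is $\mathcal F_{t_{k-1}}$-measurable, and its entries are bounded by $2C$. Let $\cM$ consist of $n$ and the numbers $1,2,4,\ldots$ below $n$. Define the norm
\[\|y\|_*:=\max_{m\in\cM}\max\left\{\frac{|\Pi_my|_n}{\sqrt m},\ \max_{1\leq i\leq p}\frac{|\langle A_m^i,y\rangle_n|}{\sqrt L\,\big(|A_m^i|_n+\sqrt{L/n}\big)}\right\}.\]
Given tuning parameters $\gamma>0$ and $\rho,M\geq1$, define the observed roughness and the weight of the $i$-th covariate by
\[R_i:=\max_{m\in\cM,\ m\leq M}\sqrt m\,|A_m^i|_n,\qquad w_i:=\max\{1,R_i/\rho\}.\]
Our estimator solves a second order cone program:
\[\hat\theta_n:=\argmin_{\theta\in\mathcal C_n}\sum_{i=1}^pw_i|\theta_i|,\qquad \mathcal C_n:=\{\theta\in\mathbb R^p:\|Y-\bZ\theta\|_*\leq\gamma\}.\]

For very small $\kappa$ we also need a combinatorial variant. For an integer $1\leq s\leq n$, consider the seminorm
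\[\|y\|_{[s]}:=\sup_{0<\|u\|_0\leq2s}\frac{|\langle\bZ u,y\rangle_n|}{\sqrt{sL}\,\big(|\bZ u|_n+\|u\|_1\sqrt{sL/n}\big)}.\]
Let $\hat\theta_n^{[s]}$ minimize the same weighted norm over those $\theta\in\mathcal C_n$ which satisfy $\|\theta\|_0\leq s$ and $\|Y-\bZ\theta\|_{[s]}\leq\gamma$. In both programs any measurable choice of a minimizer is allowed, and the estimator is $0$ if no point is feasible.

\begin{defi}
Let $J_n:=(2/n)\bZ^T\bZ$ and $C_{T_0}:=\{h\in\mathbb R^p:\|h_{T_0^c}\|_1\leq\|h_{T_0}\|_1\}$. The compatibility factor is
\[\kappa=\kappa(T_0;J_n):=\inf_{0\neq h\in C_{T_0}}\frac{S^{1/2}(h^TJ_nh)^{1/2}}{\|h_{T_0}\|_1}.\]
\end{defi}
Thus $S/\kappa^2\leq B$ means that
\begin{equation}\label{comp}
\|h_{T_0}\|_1\leq\sqrt{2B}\,|\bZ h|_n\qquad\text{for all }h\in C_{T_0}.
\end{equation}
The next condition is the one used by Fujimori and Nishiyama (2017). We need it only in Theorem \ref{rootn}.

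\begin{assumption}\label{matrix}
$S$ is bounded and $1/\kappa(T_0;J_n)=O_P(1)$ as $n\to\infty$.
\end{assumption}

\section{The $l_q$ rates of the estimator}
We begin with finite sample bounds. Since $\|\cdot\|_q\leq\|\cdot\|_1$, every upper bound in this section holds for all $q\in[1,\infty]$.

\begin{thm}\label{upper}
Suppose that Assumption \ref{regularity} holds. Let $a,\rho,B\geq1$, $\gamma=a/\sqrt n$ and $M\geq\min\{n,64\rho^2B\}$. Outside an event of probability at most
\[K\left\{a^{-2}+n^{-1/2}+S\rho^{-r}\log(2M)\right\},\]
the inequality $S/\kappa^2\leq B$ implies the following.
\begin{description}
\item[$(i)$] Whatever the value of $p$,
\[\|\hat\theta_n-\theta_0\|_1\leq91a\rho\,\frac{B}{\sqrt n}.\]
\item[$(ii)$] If $B^3L\leq n^2$, then
\[\|\hat\theta_n-\theta_0\|_1\leq91a\rho\,\frac{B^{3/4}L^{1/4}}{\sqrt n}.\]
\item[$(iii)$] For $S\leq s\leq n$, the estimator $\hat\theta_n^{[s]}$ also satisfies $(i)$ and $(ii)$. If moreover $BsL\leq n$, then
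\[\|\hat\theta^{[s]}_n-\theta_0\|_1\leq22a\sqrt{\frac{BsL}{n}}.\]
\end{description}
\end{thm}

The side conditions in $(ii)$ and $(iii)$ say only that the rate in question is at most $1$. The choice $M=n$ is always allowed, so $B$ need not be known.

The tuning parameters can be eliminated altogether. Let $\mathcal A$ be the set of powers of two in $[1,n]$. For $a\in\mathcal A$, write $\hat\theta_n(a)$ for $\hat\theta_n$ with $(\gamma,\rho,M)=(a/\sqrt n,a,a^3)$. Let $\hat a$ be the least $a\in\mathcal A$ such that
\begin{equation}\label{lepski}
\|\hat\theta_n(a)-\hat\theta_n(a')\|_1\leq2a'^3/\sqrt n\qquad\text{for all }a'\in\mathcal A\text{ with }a'\geq a,
\end{equation}
and put $\tilde\theta_n:=\hat\theta_n(\hat a)$.

\begin{thm}\label{rootn}
Under Assumption \ref{regularity}, every $a\in\mathcal A$ with $a\geq91$ satisfies
\[P\left(\|\tilde\theta_n-\theta_0\|_1>\frac{3a^3}{\sqrt n}\right)\leq P\left(\frac S{\kappa^2}>\frac a{91}\right)+K\left(\frac S{a^2}+\frac1{\sqrt n}\right).\]
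If Assumption \ref{matrix} also holds, then for any sequence $p=p_n$ and all $q\in[1,\infty]$,
\[\|\tilde\theta_n-\theta_0\|_q=O_P(n^{-1/2}).\]
\end{thm}

In particular, under both assumptions, thresholding $\tilde\theta_n$ at a level $\tau_n$ with $\sqrt n\tau_n\to\infty$ recovers $T_0$ with probability tending to one, as soon as $\min_{i\in T_0}|\theta_{0i}|>2\tau_n$.

We turn to optimality. Let $\mathcal H$ be the set of non-random covariates with $|Z_t^i|\leq1$ and $|Z_t^i-Z_{t'}^i|\leq|t-t'|^{1/2}$ for all $i,t,t'$. Let $\mathcal P=\mathcal P(n,p,S,B)$ be the class of models (\ref{model}) with
\[X_0=0,\quad b=0,\quad Z\in\mathcal H,\quad\|\theta_0\|_0=S,\quad\|\theta_0\|_1\leq2,\quad S/\kappa^2\leq B.\]
By Lemma \ref{range}, this class is empty unless $B\geq S^2/256$. So, up to a constant, the condition on $B$ below excludes nothing.

\begin{thm}\label{minimax}
There are absolute constants $K_0,K,c>0$ with the following property. Let $D$ be given by (\ref{rate}), and suppose that $B\geq K_0S^2$ and $BD\leq n\leq p$.
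\begin{description}
\item[$(i)$] With $a\geq1$ and $(\gamma,\rho,M)=(a/\sqrt n,2,n)$,
\[\sup_{\mathcal P}P\left(\|\hat\theta_n^{[S]}-\theta_0\|_1>182a\sqrt{BD/n}\right)\leq K(a^{-2}+n^{-1/2}).\]
If $B\leq S^2\log p$, the same is true of the convex estimator $\hat\theta_n$.
\item[$(ii)$] Every estimator $\bar\theta_n$ satisfies
\[\sup_{\mathcal P}P\left(\|\bar\theta_n-\theta_0\|_1\geq c\sqrt{BD/n}\right)\geq\frac12.\]
If $\log p\geq B$, this holds for every $l_q$-norm. In general it holds for every $l_q$-norm with $c/S$ in place of $c$.
\end{description}
\end{thm}

The minimax $l_1$ rate therefore grows like $(\log p)^{1/2}$ until $\log p=B/S^2$, then like $(\log p)^{1/4}$ until $\log p=B$, and is constant afterwards. It is also the minimax $l_q$ rate for all $q$ when $S$ is bounded or $\log p\geq B$. We make no optimality claim for $q>1$ in the remaining cases.

Finally, recall that the selector of Fujimori and Nishiyama (2017) minimizes $\|\theta\|_1$ subject to $\|\psi_n(\theta)\|_\infty\leq\gamma$, where
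\[\psi_n(\theta):=\frac1n\sum_{k=1}^nZ_{t_{k-1}}\left\{n|X_{t_k}-X_{t_{k-1}}|^2\exp(-2\theta^TZ_{t_{k-1}})-1\right\}.\]

\begin{prop}\label{original}
There is an absolute constant $c>0$ such that, for any $p_n\geq n$, some sequence of models has the following properties. We have $b=0$, $\theta_0=(1,0,\ldots,0)^T$ and $\kappa^2\geq1/6$. For every $r$, Assumption \ref{regularity} holds, with $(iii)$ valid for all $i\leq p_n$. With probability tending to one, for all $\gamma\geq0$ simultaneously, every minimizer $\check\theta$ of $\|\theta\|_1$ subject to $\|\psi_n(\theta)\|_\infty\leq\gamma$ satisfies
\[\|\check\theta-\theta_0\|_1\geq c\min\left\{1,\sqrt{\log p_n/n}\right\}.\]
\end{prop}

In these same models, $\tilde\theta_n$ is $\sqrt n$-consistent by Theorem \ref{rootn}.

\section{Proofs}
\subsection{Stochastic inequalities for the residuals}
Here we show, under Assumption \ref{regularity}, that $\theta_0$ is feasible with $\gamma$ of order $n^{-1/2}$. For $k\leq n-3$ put
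\[G_k:=\sqrt n\,(W_{t_j}-W_{t_{j-1}})_{j=k}^{k+3},\qquad\xi_k:=\log\|G_k\|_2-\mu,\]
and let $\xi_k:=0$ for $k>n-3$. For $k\leq n-3$, the variable $\xi_k$ is centered, independent of $\mathcal F_{t_{k-1}}$ and $\mathcal F_{t_{k+3}}$-measurable. Since $E[\|G_k\|_2^{x}]<\infty$ for all $x>-4$, we have
\begin{equation}\label{mgf}
E[\xi_k^4]\leq K,\qquad E[e^{x\xi_k}]\leq e^{Kx^2}\quad(|x|\leq1).
\end{equation}
Write $\xi=\sum_{j=0}^3\xi^{(j)}$, where $\xi^{(j)}$ keeps the components with $k\equiv j\pmod4$ and is zero elsewhere. Each $\xi^{(j)}$ has independent components.

\begin{lem}\label{remainder}
For every $a>0$, $P(|\varepsilon-\xi|_n>a/\sqrt n)\leq K(a^{-2}+n^{-1/2})$.
\end{lem}
\begin{proof}
Put $v_t:=\theta_0^TZ_t$. Then $|v_t|\leq C^2$ and $\|v_t-v_{t'}\|_{L^r}\leq C^2|t-t'|^{1/2}$. For $k\leq n-3$ we have
\[\sqrt n\,e^{-v_{t_{k-1}}}(X_{t_j}-X_{t_{j-1}})_{j=k}^{k+3}=G_k+\eta_k,\]
where the components of $\eta_k$ are
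\[\sqrt n\int_{t_{j-1}}^{t_j}e^{-v_{t_{k-1}}}b_t\,dt+\sqrt n\int_{t_{j-1}}^{t_j}\big(e^{v_t-v_{t_{k-1}}}-1\big)\,dW_t.\]
The second integrand has $L^{18}$-norm at most $Kn^{-1/2}$. The inequalities of Minkowski and Burkholder--Davis--Gundy thus give $E[\|\eta_k\|_2^{18}]\leq Kn^{-9}$. Let $H_k:=\|\eta_k\|_2/\|G_k\|_2$. By H\"older's inequality and $18/5<4$,
\[E[H_k^3]\leq E[\|\eta_k\|_2^{18}]^{1/6}\,E[\|G_k\|_2^{-18/5}]^{5/6}\leq Kn^{-3/2}.\]
Hence $P(\max_kH_k>1/2)\leq Kn^{-1/2}$. Outside this event,
\[|\varepsilon_k-\xi_k|=\big|\log\|G_k+\eta_k\|_2-\log\|G_k\|_2\big|\leq2H_k\qquad(k\leq n-3).\]
The last three components of $\varepsilon-\xi$ are bounded by $C^2$. So $n|\varepsilon-\xi|_n^2\leq3C^4+4\sum_kH_k^2$ there. The right-hand side has expectation at most $K$, and Markov's inequality finishes the proof.
\end{proof}

\begin{lem}\label{blocks}
$E\big[\max_{m\in\cM}m^{-1}|\Pi_m\xi|_n^2\big]\leq K/n$.
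\end{lem}
\begin{proof}
It is enough to treat one $\xi^{(j)}$. We have
\[V_m:=\frac nm|\Pi_m\xi^{(j)}|_n^2=\frac1m\sum_{l=1}^m\frac1{|I_{m,l}|}\Big(\sum_{k\in I_{m,l}}\xi_k^{(j)}\Big)^2.\]
The $m$ summands are independent, and their second moments are at most $K$ by (\ref{mgf}). So $E[V_m]\leq K$ and ${\rm Var}(V_m)\leq K/m$. Therefore
\[E\Big[\max_{m\in\cM}V_m\Big]\leq K+\sum_{m\in\cM}\sqrt{K/m},\]
which is bounded because $\cM$ is geometric apart from its last element.
\end{proof}

\begin{lem}\label{martingale}
With probability at least $1-K/n$, for all $m\in\cM$, all $1\leq s\leq n$ and all $u\in\mathbb R^p$ with $\|u\|_0\leq2s$,
\[|\langle A_mu,\xi\rangle_n|\leq K\sqrt{sL/n}\,\Big(|A_mu|_n+\|u\|_1\sqrt{sL/n}\Big).\]
\end{lem}
\begin{proof}
Let $g_k$ be $\mathcal F_{t_{k-1}}$-measurable with $|g_k|\leq1$, and let $0<\lambda\leq1$ and $x\geq1$. By (\ref{mgf}) and successive conditioning, for each residue $j$,
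\[E\Big[\exp\Big(\sum_{k\equiv j\ ({\rm mod}\ 4)}\big(\pm\lambda g_k\xi_k-K\lambda^2g_k^2\big)\Big)\Big]\leq1.\]
So $|\langle g,\xi\rangle_n|\leq K\lambda|g|_n^2+4x/(n\lambda)$ outside an event of probability $8e^{-x}$. Take the union over $1/\lambda\in\{1,\ldots,n\}$, and then choose $1/\lambda=\max\{1,\lceil|g|_n\sqrt{n/x}\rceil\}$. Outside an event of probability $8ne^{-x}$, this gives
\begin{equation}\label{selfnorm}
|\langle g,\xi\rangle_n|\leq K\big(|g|_n\sqrt{x/n}+x/n\big).
\end{equation}

Let $\mathcal N_s$ be the set of $u'\in n^{-3}\mathbb Z^p$ with $\|u'\|_0\leq2s$ and $\|u'\|_1\leq1$. It has at most $\{p(2n^3+1)\}^{2s}\leq p^{10s}$ elements. Apply (\ref{selfnorm}) with $x=14sL$ and $g=A_mu'/(2C)$, for all $s$, $m$ and $u'\in\mathcal N_s$. The total exceptional probability is at most $\sum_{s\geq1}8n^2p^{-4s}\leq K/n$. We may also assume that $|\xi|_n\leq n$, at the cost of a probability $K/n^2$.

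By homogeneity, let $\|u\|_1=1$. Rounding toward zero gives $u'\in\mathcal N_s$ with $\|u-u'\|_1\leq2n^{-2}$. Then $|A_m(u-u')|_n\leq4Cn^{-2}$ and $|\langle A_m(u-u'),\xi\rangle_n|\leq4C/n$. Both errors are absorbed by the term $KsL/n$.
\end{proof}

Define the event
\[\mathcal E_1(a):=\Big\{\|\varepsilon\|_*\leq a/\sqrt n,\ \max_{1\leq s\leq n}\|\varepsilon\|_{[s]}\leq a/\sqrt n\Big\}.\]

\begin{lem}\label{feasible}
For every $a\geq1$, $P(\mathcal E_1(a)^c)\leq K(a^{-2}+n^{-1/2})$.
\end{lem}
\begin{proof}
By the Cauchy--Schwarz inequality, $\|\cdot\|_*$ and $\|\cdot\|_{[s]}$ are dominated by $|\cdot|_n$. So Lemma \ref{remainder}, with $a/2$ for $a$, handles $\varepsilon-\xi$. For $\xi$, the terms involving $\Pi_m$ are at most $a/(2\sqrt n)$ with probability at least $1-Ka^{-2}$, by Lemma \ref{blocks}. Since $A_1=\bZ$, Lemma \ref{martingale} bounds all other terms by $K/\sqrt n$. This proves the claim when $a$ exceeds a constant. For smaller $a$ it is trivial after enlarging $K$.
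\end{proof}

\subsection{Some discussions on the covariates}
The first lemma shows that the active covariates receive weight one. Put $\mathcal E_2(\rho,M):=\{\max_{i\in T_0}R_i\leq\rho\}$.

\begin{lem}\label{rough}
Under Assumption \ref{regularity}, $P(\mathcal E_2(\rho,M)^c)\leq KS\rho^{-r}\log(2M)$. If $Z\in\mathcal H$, then $R_i\leq\sqrt3$ for all $i$ and $M$.
\end{lem}
\begin{proof}
Let $i\in T_0$. Outside the first block, each entry of $A_m^i$ is an average of increments of $Z^i$ over lags less than $2/m$. Its $L^r$-norm is thus at most $C\sqrt{2/m}$. The first block has at most $n/m$ entries, each bounded by $C$. Minkowski's inequality gives
\[\big\|\,m|A_m^i|_n^2\,\big\|_{L^{r/2}}\leq3C^2.\]
Now use Markov's inequality and a union bound over $S$ indices and at most $2+\log_2M$ scales. For $Z\in\mathcal H$, the same calculation is deterministic and has $C=1$.
\end{proof}

The remaining two lemmas concern the lower bounds.

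\begin{lem}\label{range}
If $Z\in\mathcal H$, then $S/\kappa^2\geq S^2/256$.
\end{lem}
\begin{proof}
A coordinate vector in (\ref{comp}) gives $S/\kappa^2\geq1/2$, which settles the case $S<8$. Let $S\geq8$ and $\kappa>0$. The active columns are then linearly independent, so $S\leq n$. Take $m=\lfloor S/4\rfloor$. The quadratic form $|\bZ h-\Pi_m\bZ h|_n^2$ on $\mathbb R^{T_0}$ has trace at most $S/m\leq8$, so at most $S/4$ of its eigenvalues exceed $32/S$. Intersect the span of the other eigenvectors with the kernel of $\Pi_m\bZ$. The result is a subspace of dimension at least $S/2$ on which $|\bZ h|_n^2\leq32\|h\|_2^2/S$. An extreme point $h$ of its intersection with $[-1,1]^{T_0}$ has at least $S/2$ components equal to $\pm1$. Thus $\|h\|_1\geq S/2$ and $|\bZ h|_n^2\leq32$, and (\ref{comp}) gives the claim.
\end{proof}

For an integer $1\leq d\leq n/4$, put $\nu:=\lfloor n/(4d)\rfloor$ and define
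\[\phi_l(t):=\big(1-|nt/\nu-(2l-1)|\big)_+,\qquad g_x:=\sum_{l=1}^dx_l\phi_l\quad(x\in\mathbb R^d).\]
The supports of the tents $\phi_1,\ldots,\phi_d$ lie in $[0,1/2]$, are unions of sampling intervals, and have disjoint interiors. Inside $|\cdot|_n$, we identify a function with its values at $t_0,\ldots,t_{n-1}$.

\begin{lem}\label{tents}
For $x\in\mathbb R^d$,
\[|g_x|_n^2\geq\frac{\|x\|_2^2}{12d},\qquad\int_0^1g_x(t)^2dt\leq\frac{\|x\|_2^2}{2d}.\]
If $x\in\{-1,1\}^d$, then $|g_x|\leq1$, $g_x$ is $8d$-Lipschitz, and $|g_x(t)-g_x(t')|\leq4\sqrt{d|t-t'|}$. All of this also holds for $t\mapsto g_x(1-t)$.
\end{lem}
\begin{proof}
We have $n/(8d)\leq\nu\leq n/(4d)$. Each tent has height $1$, slopes $\pm n/\nu$ and a support of length $2\nu/n$. Also $\sum_k\phi_l(t_k)^2=(2\nu^2+1)/(3\nu)\geq2\nu/3$. The H\"older bound follows from $\min\{2,8d|t-t'|\}\leq4\sqrt{d|t-t'|}$. Reflection preserves $|g_x|_n$ because $g_x(0)=g_x(1)=0$.
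\end{proof}

\subsection{Proofs of main results}
\begin{proof}[Proof of Theorem \ref{upper}]
By Lemmas \ref{feasible} and \ref{rough}, it suffices to prove the bounds on the event
\[\mathcal E_1(a)\cap\mathcal E_2(\rho,M)\cap\{S/\kappa^2\leq B\}.\]
Let $h$ be $\hat\theta_n-\theta_0$ or $\hat\theta_n^{[s]}-\theta_0$, and put $f:=\bZ h$. The point $\theta_0$ is feasible for both programs, so $\|f\|_*\leq2\gamma$. As $w_i=1$ on $T_0$, minimality gives
\[\sum_{i\notin T_0}w_i|h_i|\leq\sum_{i\in T_0}\big(|\theta_{0i}|-|\theta_{0i}+h_i|\big)\leq\|h_{T_0}\|_1.\]
All weights are at least $1$. Hence $h\in C_{T_0}$, and (\ref{comp}) yields
\begin{equation}\label{cone}
\|h\|_1\leq\sum_{i=1}^pw_i|h_i|\leq2\|h_{T_0}\|_1\leq2\sqrt{2B}\,|f|_n.
\end{equation}
By the definition of the weights, every covariate, active or not, satisfies
\begin{equation}\label{weights}
|A_m^i|_n\leq\rho w_i/\sqrt m\qquad(m\in\cM,\ m\leq M).
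\end{equation}

$(i)$ Let $m$ be the least element of $\cM$ with $m\geq\min\{n,32\rho^2B\}$. Then $m\leq\min\{n,64\rho^2B\}\leq M$. If $m<n$, then (\ref{lambda}), (\ref{weights}) and (\ref{cone}) give
\[|f-\Pi_mf|_n\leq|A_mh|_n\leq\frac\rho{\sqrt m}\sum_iw_i|h_i|\leq\frac12|f|_n.\]
If $m=n$, the left-hand side is zero. In both cases
\[|f|_n\leq2|\Pi_mf|_n\leq4\gamma\sqrt m\leq32\gamma\rho\sqrt B.\]
By (\ref{cone}), $\|h\|_1\leq64\sqrt2\,\gamma\rho B\leq91\gamma\rho B$.

$(ii)$ If $L\geq B$, the claim follows from $(i)$. Otherwise put $x:=\sqrt{BL}$, so that $1\leq x\leq B$ and $xL\leq xB\leq n$. Choose $m\in\cM$ with $x\leq m\leq2x$; then $m\leq M$. Since $f=\Lambda_mf+A_mh$ and $\Lambda_mf$ is constant on blocks,
\[|f|_n^2=\langle\Lambda_mf,\Pi_mf\rangle_n+\sum_ih_i\langle A_m^i,f\rangle_n.\]
By (\ref{lambda}), the first term is at most $\sqrt2|\Pi_mf|_n^2\leq8\sqrt2\gamma^2x$. From $\|f\|_*\leq2\gamma$, (\ref{weights}) and $L/n\leq1/x$, we get
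\[|\langle A_m^i,f\rangle_n|\leq2\gamma\sqrt L\Big(\frac{\rho w_i}{\sqrt m}+\sqrt{\frac Ln}\Big)\leq4\gamma\rho w_i\sqrt{\frac Lx}.\]
Together with (\ref{cone}) and $BL/x=x$, this shows that
\[|f|_n^2\leq8\sqrt2\,\big(\gamma^2x+\gamma\rho\sqrt x\,|f|_n\big).\]
Hence $|f|_n\leq13\gamma\rho\sqrt x$, and (\ref{cone}) gives $\|h\|_1\leq37\gamma\rho B^{3/4}L^{1/4}$.

$(iii)$ The arguments above apply to both estimators. For $\hat\theta_n^{[s]}$, we have in addition $\|h\|_0\leq2s$ and $\|f\|_{[s]}\leq2\gamma$. Take $u=h$ in the definition of $\|\cdot\|_{[s]}$. By (\ref{cone}) and $BsL\leq n$,
\[|f|_n^2\leq2\gamma\sqrt{sL}\,\big(|f|_n+\|h\|_1\sqrt{sL/n}\big)\leq2(1+2\sqrt2)\gamma\sqrt{sL}\,|f|_n.\]
One more use of (\ref{cone}) gives $\|h\|_1\leq22\gamma\sqrt{BsL}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rootn}]
Put $B:=a/91\geq1$, and consider the event
\[\{S/\kappa^2\leq B\}\cap\mathcal E_1(a)\cap\bigcap_{a'\in\mathcal A,\ a'\geq a}\mathcal E_2(a',a'^3).\]
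The sum of $a'^{-r}\log(2a'^3)$ over these $a'$ is at most $Ka^{-2}$. So Lemmas \ref{feasible} and \ref{rough} bound the probability of the complement as stated.

For $a'\geq a$ we have $\mathcal E_1(a)\subset\mathcal E_1(a')$ and $a'^3\geq64a'^2B$. On the event above, the proof of Theorem \ref{upper}$(i)$ therefore gives
\[\|\hat\theta_n(a')-\theta_0\|_1\leq91a'^2B/\sqrt n\leq a'^3/\sqrt n\qquad(a'\in\mathcal A,\ a'\geq a).\]
Thus $a$ satisfies (\ref{lepski}), and $\hat a\leq a$. It follows that
\[\|\tilde\theta_n-\theta_0\|_1\leq\|\hat\theta_n(\hat a)-\hat\theta_n(a)\|_1+\|\hat\theta_n(a)-\theta_0\|_1\leq3a^3/\sqrt n.\]
For the last assertion, let $n\to\infty$ and then $a\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
$(i)$ Assumption \ref{regularity} holds on $\mathcal P$ with $C=2$ and $r=18$. By Lemma \ref{rough}, the event $\mathcal E_2(2,n)$ is certain. On $\mathcal E_1(a)$, apply the part of Theorem \ref{upper} which corresponds to the smallest of the three terms in $D$. Its side condition, if any, is $BD\leq n$. When $B\leq S^2L$ we have $\sqrt{BL}\leq SL$, so parts $(i)$ and $(ii)$ of that theorem suffice.

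$(ii)$ We use two known facts. The first follows from Lemma 5.1 of Baraniuk {\it et al}.\ (2008) by a union bound over supports. There is an absolute constant $K_1\geq1$ such that, if $2\leq k\leq N$ and $m\geq K_1k\log N$, then some matrix $\Phi\in\{-1,1\}^{m\times N}$ satisfies
\begin{equation}\label{rip}
\tfrac12\|u\|_2\leq m^{-1/2}\|\Phi u\|_2\leq\tfrac32\|u\|_2\qquad\text{whenever }\|u\|_0\leq k.
\end{equation}
The second is Fano's inequality. If the laws $P_1,\ldots,P_J$ have Kullback--Leibler divergence at most $\Delta$ from a common law, then every test between them has maximal error probability at least $1-(\Delta+\log2)/\log J$.

{\it Step 1: the design.} Put $K_2:=74\cdot10^4K_1$ and $B':=B/K_2$, and define
\[\ell:=\min\{L,B'\},\qquad s:=\min\big\{S,\lfloor\sqrt{B'/\ell}\rfloor\big\},\qquad m:=\Big\lfloor\frac B{10^4s}\Big\rfloor,\]
\[Q:=\lfloor e^{\ell/2}\rfloor,\qquad N:=sQ.\]
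Since $p\geq n\geq B\geq K_0S^2$, we can choose $K_0\geq10^4$ so large that $\ell\geq40$. The product $s\ell$ lies between $\min\{SL,\sqrt{B'L},B'\}$ and half of this number. Also $s^2\ell\leq B'$. Hence
\begin{equation}\label{sizes}
\frac D{2K_2}\leq s\ell\leq D,\qquad\frac B{2\cdot10^4}\leq ms\leq\frac B{10^4},\qquad37K_1s\ell\leq m\leq\frac n4.
\end{equation}
We have $s\leq S\leq\sqrt p/100$, and $s=1$ if $\ell<L$. It follows that $\log N\leq\ell$ and $N+S\leq p$. So there is a matrix $\Phi$ satisfying (\ref{rip}) with $k=37s$. Let $d$ be the power of two in $[S,2S)$, so that $d\leq n/4$, and let $H$ be a $d\times d$ Hadamard matrix. Set
\[Z_t^i:=\frac{g_{\Phi^i}(t)}{4\sqrt m}\quad(i\leq N),\qquad Z_t^{N+j}:=\frac{g_{H^j}(1-t)}{4\sqrt d}\quad(j\leq S-s),\]
and let the other covariates vanish. By Lemma \ref{tents}, $Z\in\mathcal H$.

{\it Step 2: compatibility.} Let $T_0=T\cup\{N+1,\ldots,N+S-s\}$, where $T\subset\{1,\ldots,N\}$ has $s$ elements. Take $h\in C_{T_0}$. Write $u$ for its first $N$ components and $y$ for the next $S-s$. The two groups of covariates live on different halves of $[0,1]$, so Lemma \ref{tents} gives
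\[|\bZ h|_n\geq\frac{\|\Phi u\|_2}{14m},\qquad|\bZ h|_n\geq\frac{\|y\|_2}{14\sqrt d}\geq\frac{\|y\|_1}{20S}.\]
As in Cand\`es and Tao (2007), cut $\{1,\ldots,N\}\setminus T$ into sets $T_1,T_2,\ldots$ of size $36s$ (the last may be smaller), in decreasing order of $|u_i|$. Then $\sum_{j\geq2}\|u_{T_j}\|_2\leq\|u_{T^c}\|_1/(6\sqrt s)$. By (\ref{rip}) and $\|u_{T^c}\|_1\leq\|u_T\|_1+\|y\|_1$,
\[\frac{\|\Phi u\|_2}{\sqrt m}\geq\frac12\|u_{T\cup T_1}\|_2-\frac{\|u_{T^c}\|_1}{4\sqrt s}\geq\frac{\|u_T\|_1-\|y\|_1}{4\sqrt s}.\]
Consequently
\[\|h_{T_0}\|_1=(\|u_T\|_1-\|y\|_1)+2\|y\|_1\leq(56\sqrt{ms}+40S)|\bZ h|_n\leq\sqrt B\,|\bZ h|_n.\]
So $S/\kappa^2\leq B$ for every such $T_0$.

{\it Step 3: the hypotheses.} A Hamming ball of radius $s/2$ in $\{1,\ldots,Q\}^s$ has at most $2^sQ^{s/2}$ points. A greedy choice thus gives $J\geq(Q/4)^{s/2}$ words at mutual distances greater than $s/2$. As $\ell\geq40$, we have $\log J\geq s\ell/5$. Divide $\{1,\ldots,N\}$ into $s$ groups of size $Q$, so that each word selects a set $T$ with one index in each group. Put
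\[\tau:=\sqrt{\frac{ms\cdot s\ell}{20n}}.\]
By (\ref{sizes}), $2c\sqrt{BD/n}\leq\tau\leq1$ for an absolute constant $c>0$. To each word associate the vector $\theta$ which equals $\tau/s$ on $T$, equals $1/S$ on $\{N+1,\ldots,N+S-s\}$, and vanishes elsewhere. By Step 2, these $J$ models belong to $\mathcal P$. Their parameters are at mutual distance at least $\tau$ in $l_1$ and at least $\tau/s$ in $l_\infty$.

As the common law, take the law of the observations when the coefficients on $T$ are replaced by zero. Let $z_t:=(\tau/s)\sum_{i\in T}Z_t^i$. Then $|z_t|\leq1/4$, and Lemma \ref{tents} and (\ref{rip}) give
\[\int_0^1z_t^2\,dt\leq\frac1{16m}\cdot\frac1{2m}\cdot\frac{9m}4\cdot\frac{\tau^2}s\leq\frac{\tau^2}{9ms}.\]
Under both laws the increments of $X$ are independent centered normal variables. The second group of covariates vanishes on every sampling interval on which $z$ does not. So the ratio of the variances of the $k$-th increment is $x_k=n\int_{t_{k-1}}^{t_k}e^{2z_t}dt\geq1/2$. Using $|e^{2z}-1|\leq3|z|$ for $|z|\leq1/4$, we bound the divergence by
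\[\frac12\sum_k(x_k-1-\log x_k)\leq\sum_k(x_k-1)^2\leq9n\int_0^1z_t^2\,dt\leq\frac{s\ell}{20}.\]
By Fano's inequality, every test has maximal error probability at least $3/4-5\log2/(s\ell)\geq1/2$. Apply this to the test which chooses the hypothesis nearest to $\bar\theta_n$. We obtain the lower bounds $\tau/2$ in $l_1$ and $\tau/(2s)$ in $l_\infty$. It remains to note that $s\leq S$, and that $s=1$ when $L\geq B$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{original}]
Let $Z_t^1:=g_1(1-t)$, where $g_1$ is the single tent obtained with $d=1$. For the other covariates take
\[d:=\min\{\lfloor\log_4(p_n-1)\rfloor,\lfloor n/4\rfloor\},\]
which tends to infinity and is of the order of $\min\{\log p_n,n\}$. Let $U$ be $\mathcal F_0$-measurable and uniform on $\{1,\ldots,2^d\}$. Define $4^d$ covariates by
\[Z^{j,x}:=1_{\{U=j\}}\,g_x,\qquad1\leq j\leq2^d,\quad x\in\{-1,1\}^d,\]
and let the rest vanish. By Lemma \ref{tents}, the $r$-th moment of the Lipschitz constant of $Z^{j,x}$ is at most $2^{-d}(8d)^r$, which is bounded in $d$. This verifies the regularity claims. Since $Z^1$ vanishes wherever another covariate does not, $|\bZ h|_n^2\geq h_1^2/12$, and so $\kappa^2\geq1/6$.

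Put $\chi_k:=n|X_{t_k}-X_{t_{k-1}}|^2\exp(-2Z^1_{t_{k-1}})$. These are independent $\chi^2_1$ variables multiplied by non-random factors $1+O(1/n)$, and the factor is $1$ if $t_k\leq1/2$. Hence $\psi_n^1(\theta_0)=O_P(n^{-1/2})$ and $n^{-1}\sum_k\chi_k\to1$ in probability. Maximizing over $x$ with $j=U$ gives
\[\|\psi_n(\theta_0)\|_\infty\geq\frac1n\sum_{l=1}^d|F_l|,\qquad F_l:=\sum_k\phi_l(t_{k-1})(\chi_k-1).\]
The $F_l$ are independent and identically distributed, with $E[F_l^2]\geq n/(6d)$ and $E[F_l^4]\leq15E[F_l^2]^2$. H\"older's inequality yields $E|F_l|\geq(E[F_l^2]/15)^{1/2}$. By Chebyshev's inequality, $\sum_l|F_l|\geq dE|F_1|/2$ with probability at least $1-60/d$. Put $\Gamma:=\sqrt{d/n}/20$. With probability tending to one, we therefore have
\[\|\psi_n(\theta_0)\|_\infty\geq\Gamma,\qquad|\psi_n^1(\theta_0)|\leq\Gamma/4,\qquad\frac1n\sum_k\chi_k\leq2.\]
On this event, whenever $\|\theta-\theta_0\|_1\leq1$,
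\[\|\psi_n(\theta)-\psi_n(\theta_0)\|_\infty\leq2(e^2-1)\|\theta-\theta_0\|_1\leq13\|\theta-\theta_0\|_1.\]

Suppose that, for some $\gamma$, a minimizer satisfies $\|\check\theta-\theta_0\|_1\leq\Gamma/52$. Then $\check\theta_1>0$ and
\[|\psi_n^1(\check\theta)|\leq\Gamma/2<3\Gamma/4\leq\|\psi_n(\check\theta)\|_\infty\leq\gamma.\]
So the first constraint is slack. The other components of $\psi_n$ do not depend on $\theta_1$. A small decrease of $\check\theta_1$ thus preserves feasibility and lowers the $l_1$-norm, which is a contradiction. Hence every minimizer has error greater than $\Gamma/52$.
\end{proof}

\end{document}
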